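# Superlinear Speedup for Parallelized Stochastic Gradient Descent with Smooth Losses and Replicated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich, Weimer, Smola and Li minimize a regularized convex risk over $m$ examples by running stochastic gradient descent on $k$ machines and averaging once. Their error bound does not tend to zero with $k$. We show that for sufficiently smooth losses the training error of a single weighted average can fall much faster than $1/k$.

Each machine receives at most $n$ examples according to an orthogonal array, runs variance-reduced stochastic gradient descent, and sends one vector. The vectors are added with fixed signed weights. For linear predictors with a strongly convex regularizer and a Lipschitz convex loss with $s+1$ controlled derivatives, the error is
$$O\!\left(\frac1{k\,n^{r+1}}+\frac1{n^{s}}\right)\qquad\text{when }k\gtrsim (m/n)^r\text{ and }0\le r<s,$$
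in every dimension. We prove matching lower bounds, for $k\lesssim(m/n)^{r+1}$, against all schemes that assign examples without inspecting them and add the machines' outputs. The lower bound for the second term uses a non-quadratic regularizer. For logistic regression with fixed regularization, $n=m^{1-\beta}$ and polynomially many machines, the error is $O(k^{-1/\beta})$.

## 1 Introduction

When synchronization is expensive, it is attractive to let machines train in isolation and merge their parameters at the end. Zinkevich et al. [1] analyzed this procedure for stochastic gradient descent with a fixed learning rate $\eta\le\eta^*$. Let $c$ be the training cost, $\lambda$ its regularization constant, and $G$ a bound on the loss gradients. Their main result (Theorem 72 in the version with appendices) concerns the average $v$ of $k$ runs of length $T=\frac{\ln k-\ln(\eta\lambda)}{2\eta\lambda}$:
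$$\mathbf E\,c(v)-\min c\le \frac{8\eta G^2}{\sqrt{k\lambda}}\sqrt{\|\nabla c\|_{\rm Lip}}+\frac{8\eta G^2\|\nabla c\|_{\rm Lip}}{k\lambda}+2\eta G^2. \tag{1}$$
Each run effectively remembers $n\approx1/(\eta\lambda)$ examples. The last term is thus of order $1/n$, however many machines are used.

Later work reduced this term under additional smoothness. Zhang, Duchi and Wainwright [2] obtained mean squared error $O(1/(kn)+n^{-2})$, and improved $n^{-2}$ to $n^{-3}$ by subsampling. Refitting on bootstrap samples reduces the bias further in certain statistical models [3]. Asymptotic linear speedup needs smoothness only near the optimum [4]. Short messages [5] and data held by the server [6] have also been studied. The benchmark in all these papers is $1/(kn)$, the error obtained by pooling $kn$ independent examples.

The cost in (1), however, is a finite sum, so $1/(kn)$ is not a barrier. Liu and Ihler [7] compared merged estimates with the full-data maximum likelihood estimate in curved exponential families. For a partition into a fixed number $k=m/n$ of parts, a nonlinear merge has asymptotic squared error of order $1/(kn^2)$, and no function of the local estimates does better. Higher accuracy has been sought through repeated communication [8, 9, 10] or by sending derivative tensors [11].

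We ask what can be achieved with one vector per machine and one addition, when the machines' data may overlap. The answer is a staircase. Each time $k$ passes another power of $m/n$, the error gains another factor of $1/n$, until the smoothness of the loss is used up.

| Method | Merge | Error in $k$ and $n$ | Main restriction |
|---|---|---|---|
| [1] | average | $1/n$ | Lipschitz gradient |
| [2] | linear | $1/(kn)+n^{-3}$ | Lipschitz third derivative |
| [7] | nonlinear | $1/(kn^2)$ | correct model, $k=m/n$ fixed, $n\to\infty$ |
| Theorem 6 | linear | $1/(kn^{r+1})+n^{-s}$ | $s+1$ derivatives, $k\gtrsim(m/n)^r$ |

Several ingredients are classical. The signed weights are those of the generalized jackknife [12]. It has been used for higher-order bias reduction [13, 14], and in the form of Richardson extrapolation for stochastic gradient descent [15]. Expansions of a minimizer in the data weights appear in [16], and our smoothness condition follows Bach [17]. Randomized orthogonal arrays cancel low-order interactions in numerical integration [18] and in incomplete U-statistics [19]. Combinatorial designs have also been used in bagging [20]. Our contribution is the staircase itself: an algorithm that attains every step in finite samples and in any dimension, and a proof that the steps are necessary.

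## 2 Formalism

The examples are $(x^i,y^i)$, $1\le i\le m$, with $x^i\in\mathbb R^d$. Write $L_i=L(y^i,\cdot)$ and
$$f^i(w)=L_i(w\cdot x^i),\qquad c^i=R+f^i,\qquad c=\frac1m\sum_{i=1}^m c^i .$$
We assume $\|x^i\|\le1$, since the length of $x^i$ can be absorbed into $L_i$. Let $w^*$ minimize $c$. The data are arbitrary, and expectations refer to the algorithm's randomness.

**Definition 1** Let $s\ge1$ be an integer, $G>0$, and $H\ge\lambda>0$. A problem belongs to $\mathcal C_s(\lambda,G,H)$ if:

1. Each $L_i$ is convex, $|L_i'|\le G$, and $L_i'$ is $H$-Lipschitz.
2. When $s\ge2$, each $L_i$ is $C^{s+1}$ and $|L_i^{(j)}|\le (H/G)^{j-2}(L_i''+\lambda)$ for $3\le j\le s+1$.
3. $R$ is $C^{s+1}$, $\nabla R(0)=0$ and $\lambda I\preceq\nabla^2R\preceq3\lambda I$. The multilinear form $\nabla^jR$ has operator norm at most $(H/G)^{j-2}\lambda$ for $3\le j\le s+1$.

The regularizer $R(w)=\frac\lambda2\|w\|^2$ of [1] always satisfies condition 3. Every problem covered by (1) lies in $\mathcal C_1$ with $H=1/\eta^*$. Any convex loss with $s+1$ bounded continuous derivatives satisfies conditions 1 and 2 for some $G$ and $H$.

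With $n\le m$ examples allowed per machine, put
$$\kappa=H/\lambda,\qquad \tau=\min\{1,\kappa^2/n\}.$$
Unless stated otherwise, $C$ denotes a constant depending only on $s$, which may change between occurrences.

Let $\pi$ be a uniformly random permutation of the examples. For a probability vector $p\in\mathbb R^m$, let $c_p=\sum_t p_t\,c^{\pi(t)}$ and let $w_p$ be its minimizer. A machine approximates $w_p$ by SVRG, the variance-reduced stochastic gradient method of Johnson and Zhang [21].

**Algorithm 1** LocalSolve$(p)$

> Run SVRG on $c_p$ from $w=0$, sampling according to $p$, with learning rate $1/(40H)$. Use $\lceil\log_2(\kappa n^s)\rceil$ epochs of $\lceil200\kappa\rceil$ steps.

To define the blocks, let $B$ be the smallest prime that is at least $2sm/n$. By Bertrand's postulate, $B\le4sm/n$. Cut $[0,m]$ into $B$ equal intervals $I_b$, indexed by the field $\mathbb F_B$, and set
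$$p^b_t=\frac Bm\,\mathrm{length}\big(I_b\cap[t-1,t]\big).$$
The average of the vectors $p^b$ is exactly the uniform vector. For a word $\mathbf b=(b_1,\dots,b_s)\in\mathbb F_B^s$ and $1\le q\le s$, define
$$p(\mathbf b,q)=\frac{p^{b_1}+\dots+p^{b_q}}q,\qquad \gamma_q=\frac{(-1)^{s-q}q^s}{q!\,(s-q)!}. \tag{2}$$

**Algorithm 2** ArrayParallelSGD$(k,n,r,s)$

> 1. Draw $\pi$ and set $N=\lfloor k/(sB^r)\rfloor$.
> 2. Build $N$ independent arrays. For each, draw independent uniform $z_1,\dots,z_s\in\mathbb F_B$ and $g_1,\dots,g_s\in\mathbb F_B\setminus\{0\}$. Its $B^r$ rows are the words $b_l=z_l+g_lQ(l)$, $1\le l\le s$, where $Q$ ranges over the polynomials over $\mathbb F_B$ of degree less than $r$. (For $r=0$, only $Q=0$ occurs.)
> 3. For every row $\mathbf b$ of every array and every $q\le s$, one machine runs LocalSolve$(p(\mathbf b,q))$.
> 4. Return the sum $v$ of the outputs, with weights $\gamma_q/(NB^r)$.

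We call the parameters *degenerate* if $s=1$, or $k<s$, or $n<\max\{4s,\kappa^2\}$. In that case Algorithm 2 instead runs LocalSolve on $k$ uniformly random sets of $n$ examples and returns the ordinary average.

Sections 2.1 and 2.2 concern nondegenerate parameters. Each $p(\mathbf b,q)$ then has at most $s(m/B+2)\le n$ nonzero entries, none larger than $4s/n$. We call probability vectors with these two properties *admissible*.

### 2.1 Local Solutions are Nearly Polynomials

Measure $w$ in units of $G/H$ and costs in units of $G^2/H$. This preserves Definition 1 and gives $G=H=1$ and $\lambda=1/\kappa$. We use these units in all lemmas and proofs. Set
$$\varepsilon=\frac1{\lambda\sqrt n},\qquad A=\nabla^2c(w^*),\qquad |u|_A=\sqrt{u^\top Au/\lambda}\ \ge\|u\|.$$
For nondegenerate parameters, $\varepsilon^2=\tau\le1$.

We measure the difference between a local cost and the full cost by
$$\Delta(p)=(\Delta_1,\dots,\Delta_s),\qquad \Delta_j=\lambda^{-1}\nabla^j(c_p-c)(w^*).$$
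Let $Z(p)=\|\Delta(p)\|$ be the Euclidean norm of all the tensor entries together. Note that $\Delta$ is affine in $p$ and vanishes at the uniform vector.

**Lemma 2** For a fixed admissible $p$ and any $j,\theta\ge0$,
$$\mathbf E_\pi\big[Z(p)^je^{\theta Z(p)}\big]\le C_{s,j,\theta}\,\varepsilon^j .$$

**Lemma 3** For $0\le j\le s-1$ there is a polynomial map $P_j$ of degree at most $j$, depending only on $c$, such that $P_j(0)=0$ and, for all $\pi$ and $p$,
$$|w_p-w^*-P_j(\Delta(p))|_A\le C\,Z(p)^{j+1}(1+Z(p)).$$

The proofs are in Appendices A and B.

### 2.2 Cancellation Across Machines

The error contributed by one row, and its polynomial approximations, are
$$h(\mathbf b)=\sum_{q=1}^s\gamma_q\big(w_{p(\mathbf b,q)}-w^*\big),\qquad h_j(\mathbf b)=\sum_{q=1}^s\gamma_qP_j\big(\Delta(p(\mathbf b,q))\big).$$
Say that a function on $\mathbb F_B^s$ has *order at most $j$* if it is a sum of functions, each depending on at most $j$ letters. Write $\mathbf E_{\mathbf b}$ for the uniform average over all words.

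The weights $\gamma_q$ remove the mean of the polynomial approximation.

**Lemma 4** Let $0\le j\le s-1$. For every $\pi$, the function $h_j$ has order at most $j$ and $\mathbf E_{\mathbf b}h_j=0$. Moreover,
$$\mathbf E_\pi\mathbf E_{\mathbf b}|h-h_j|_A^2\le C\varepsilon^{2j+2}.$$

The array removes the fluctuations of order at most $r$. The next lemma is a version of the variance formula for randomized orthogonal arrays [18], for the polynomial construction of Bush [22].

**Lemma 5** Let $F,F_r:\mathbb F_B^s\to\mathbb R^d$, where $F_r$ has order at most $r$. Let $\bar F$ be the average of $F$ over the rows of one random array. Then
$$\mathbf E\bar F=\mathbf E_{\mathbf b}F,\qquad \mathbf E|\bar F-\mathbf E_{\mathbf b}F|_A^2\le(B-1)^{-r}\,\mathbf E_{\mathbf b}|F-F_r|_A^2.$$

Both lemmas are proved in Appendix C.

### 2.3 Guarantees for the Weighted Average

We now return to the original units.

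**Theorem 6** Let the problem belong to $\mathcal C_s(\lambda,G,H)$. Let $1\le n\le m$, $0\le r\le s-1$ and $k\ge(4s^2m/n)^r$. In Algorithm 2, each machine reads at most $n$ examples and evaluates at most $C(n+\kappa)\ln(2\kappa n)$ single-example gradients. The output satisfies
$$\mathbf E\,c(v)-\min c\le C\,\frac{G^2}{\lambda n}\left(\frac{\tau^r}{k}+\tau^{s-1}\right). \tag{3}$$

The proof is in Appendix D. To compare with (1), take $\eta\le1/H$ and $n=\lceil1/(\eta\lambda)\rceil$. Then $n\ge\kappa$ and $\tau\le\eta H^2/\lambda$. For $k\ge2$ we also have $n\ln(2n)=O(T)$, which gives the following.

**Corollary 7** Let the problem belong to $\mathcal C_s(\lambda,G,H)$, and let $1/(\lambda m)\le\eta\le1/H$. Suppose $0\le r<s$ and $k\ge\max\{2,(4s^2m\eta\lambda)^r\}$. With at most $CT$ gradient evaluations per machine, where $T$ is the run length in (1),
$$\mathbf E\,c(v)-\min c\le C\eta G^2\left[\frac1k\Big(\frac{\eta H^2}{\lambda}\Big)^{r}+\Big(\frac{\eta H^2}{\lambda}\Big)^{s-1}\right]. \tag{4}$$

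The bound $O(\eta)$ in (1) thus becomes $O(\eta^{r+1}/k+\eta^s)$, with the same message size and the same order of running time.

### 2.4 Limits of Averaging

An *additive scheme* uses a random seed, independent of the data, to choose index sets $S_1,\dots,S_k$ of size at most $n$. Machine $j$ computes an arbitrary vector $v_j$ from the seed and the examples indexed by $S_j$. It may know $R$ and all problem parameters. The output is $v=\sum_jv_j$. Weights can be absorbed into the $v_j$, so this includes Algorithm 2 and, with $n=T$, the method of [1]. There is no limit on computation.

**Theorem 8** For every $s\ge1$ there is $a>0$ such that the following holds for all $G>0$, $H\ge\lambda>0$ and $n\le am$, and for every additive scheme.

(a) Suppose $0\le r<s$, $n\ge\kappa^2$ and $k\le a(m/n)^{r+1}$. Some problem in $\mathcal C_s(\lambda,G,H)$, with $d=1$ and $R(w)=\lambda w^2/2$, has
$$\mathbf E\,c(v)-\min c\ge a\,\frac{G^2}{\lambda n}\,\frac{\tau^r}k .$$

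(b) For every $k$, some problem in $\mathcal C_s(\lambda,G,H)$, with $d=20n$ and a non-quadratic $R$, has
$$\mathbf E\,c(v)-\min c\ge a\,\frac{G^2}{\lambda n}\,\tau^{s-1}.$$

The proof is in Appendix E. If $n<\kappa^2$ or $r=s-1$, part (b) alone matches (3). Theorems 6 and 8 therefore give the minimax rate.

**Corollary 9** Let $n\le am$, $0\le r<s$ and $(4s^2m/n)^r\le k\le a(m/n)^{r+1}$. The minimax error of additive schemes over $\mathcal C_s(\lambda,G,H)$, with the dimension unrestricted, equals the right side of (3) up to factors depending only on $s$. For $r=s-1$, the upper restriction on $k$ is unnecessary.

For logistic regression, both bounds hold within the setting of [1]. Here $L(y,t)=\ln(1+e^{-yt})$, $y^i=\pm1$, $\|x^i\|\le1$ and $R(w)=\frac\lambda2\|w\|^2$.

**Corollary 10** Consider logistic regression with fixed $\lambda>0$. Fix $\beta\in(0,1)$ and let $n=\lceil m^{1-\beta}\rceil$.

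(a) For every integer $r\ge0$ there are $a',C'>0$, depending only on $\lambda,\beta,r$, with the following property. For large $m$ and $C'(m/n)^r\le k\le a'(m/n)^{r+1}$, the minimax error of additive schemes lies between $a'/(kn^{r+1})$ and $C'/(kn^{r+1})$.

(b) For fixed $\Lambda>0$ and $k\le m^\Lambda$, Algorithm 2 with suitable $r,s$ has error $O(k^{-1/\beta})$. The constant depends only on $\lambda,\beta,\Lambda$.

The proof is in Appendix F.

### 2.5 Discussion of the Bound

The steps have a combinatorial meaning. The term of degree $r$ in the expansion of the minimizer couples $r$ examples. A sum of local outputs can reproduce such a coupling only if those examples meet on some machine. Covering most $r$-tuples takes about $(m/n)^r$ machines.

The improvement over (1) requires $s\ge2$ and $n$ large compared with $\kappa^2$. For $s=1$, which includes the Huber loss, (4) gives $O(\eta G^2)$, the order of the last term in (1). Theorem 8(b) shows that neither requirement can be dropped over our class. The failure of ordinary averaging at weak regularization was shown earlier in [8].

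The constants grow quickly with $s$, and we have not optimized them. Each example is read by up to $kn/m$ machines on average, so the method trades replication for communication. Like (1), our bounds concern the training cost, and they do not lower the statistical error of $w^*$ itself. The lower bounds do not cover nonlinear merges or assignments chosen after inspecting the data.

## 3 Conclusion

For smooth regularized losses on a finite data set, one final weighted average can deliver more than a linear speedup. Overlapping blocks cancel low-order fluctuations, and signed weights cancel the bias. Over $\mathcal C_s$, and when each machine reads a small fraction of the data, the resulting rate is optimal among additive schemes outside constant-factor windows around the thresholds $k=(m/n)^r$. Whether a nonlinear merge of equally short messages can do better in high dimension is not settled here.

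## A Proof of Lemma 2

Let $J^i=\lambda^{-1}(\nabla^jf^i(w^*))_{j=1}^s$. We have $\nabla^jf^i=L_i^{(j)}\,(x^i)^{\otimes j}$ and $|L_i^{(j)}|\le2$, so $\|J^i\|\le2\sqrt s/\lambda$. Put $u^i=J^i-\frac1m\sum_{i'}J^{i'}$ and $D=4\sqrt s/\lambda$. The regularizer cancels in $c_p-c$, and therefore
$$\Delta(p)=\sum_tp_tu^{\pi(t)},\qquad \|u^i\|\le D,\qquad\|u^i-u^{i'}\|\le D.$$
Since $\sum_iu^i=0$, we have $\mathbf E\langle u^{\pi(t)},u^{\pi(t')}\rangle\le0$ for $t\ne t'$. Hence
$$\mathbf EZ^2\le D^2\sum_tp_t^2\le4sD^2/n=(8s\varepsilon)^2 .$$

Exchanging two values of $\pi$ changes $Z$ by at most $4sD/n$. Reveal $\pi$ on the support of $p$, one position at a time. Completions of two possible next values can be coupled by one exchange. The Doob martingale of $Z$ thus has at most $n$ increments, each bounded by $4sD/n$. Azuma's inequality gives
$$\Pr[Z/\varepsilon\ge8s+t]\le\exp\big(-t^2/(512s^3)\big)\qquad(t\ge0).$$
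As $\varepsilon\le1$, we have $Z^je^{\theta Z}\le\varepsilon^j(Z/\varepsilon)^je^{\theta Z/\varepsilon}$. Integrating the tail proves the lemma. ∎

## B Proof of Lemma 3: Expanding a Local Minimizer

We first control the Hessian as in [17]. Write $\|u\|_{p,w}^2=u^\top\nabla^2c_p(w)u$.

**Lemma 11** Let $s\ge2$. For every probability vector $p$ and $3\le j\le s+1$,
$$|\nabla^jc_p(w)[u_1,\dots,u_j]|\le2\|u_1\|_{p,w}\|u_2\|_{p,w}\prod_{l\ge3}\|u_l\|. \tag{5}$$
Consequently,
$$e^{-2\|\delta\|}\nabla^2c_p(w)\preceq\nabla^2c_p(w+\delta)\preceq e^{2\|\delta\|}\nabla^2c_p(w), \tag{6}$$
$$c(w^*+\delta)-c(w^*)\le\tfrac\lambda2e^{2\|\delta\|}|\delta|_A^2. \tag{7}$$

**Proof** Relabel the examples so that $\pi$ is the identity. By Definition 1, the left side of (5) is at most
$$\Big(\sum_ip_i(L_i''+\lambda)|x^i\cdot u_1||x^i\cdot u_2|+\lambda\|u_1\|\|u_2\|\Big)\prod_{l\ge3}\|u_l\|.$$
Now apply the Cauchy–Schwarz inequality together with
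$$\sum_ip_i(L_i''+\lambda)(x^i\cdot u)^2+\lambda\|u\|^2\le2\|u\|_{p,w}^2 .$$
This proves (5). Its case $j=3$ gives $\big|\frac d{dt}\ln\|u\|^2_{p,w+t\delta}\big|\le2\|\delta\|$ for $u\ne0$, which integrates to (6). Taylor's formula, with $p$ uniform, then gives (7). ∎

**Lemma 12** Let $s\ge2$, $\delta=w_p-w^*$ and $Z=Z(p)$. Then $\|\delta\|\le Z$ and $|\delta|_A\le Z(1+2Z)$.

**Proof** We have $\nabla c_p(w^*)=\lambda\Delta_1$, so strong convexity gives $\|\delta\|\le Z$. Let $A_p=\nabla^2c_p(w^*)=A+\lambda\Delta_2$. Both $A$ and $A_p$ dominate $\lambda I$, so
$$A_p\preceq(1+Z)A,\qquad A\preceq(1+Z)A_p. \tag{8}$$
Using $\nabla c_p(w_p)=0$, then (6), (8) and $(1-e^{-x})/x\ge1/(1+x)$, we obtain
$$\lambda Z^2\ge-\nabla c_p(w^*)\cdot\delta=\int_0^1\|\delta\|^2_{p,w^*+t\delta}\,dt\ge\frac{\delta^\top A_p\delta}{1+2Z}\ge\frac{\lambda|\delta|_A^2}{(1+Z)(1+2Z)}.$$
This gives the second claim. ∎

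**Proof of Lemma 3** Define the polynomial map
$$\Psi(\Delta,u)=-A^{-1}\left(\lambda\sum_{i=0}^{s-1}\frac{\Delta_{i+1}[u^{\otimes i}]}{i!}+\sum_{i=2}^{s-1}\frac{\nabla^{i+1}c(w^*)[u^{\otimes i}]}{i!}\right).$$
For any vector $g$,
$$|A^{-1}g|_A=\lambda^{-1}\sup_{|u|_A\le1}g\cdot u. \tag{9}$$
Use $\|\cdot\|$ for $\Delta$ and $|\cdot|_A$ for vectors. By (5), (9) and $\|u\|\le|u|_A$, each term of $\Psi$ comes from a multilinear map of norm at most $2$.

Set $P_0=0$, and let $P_j(\Delta)$ consist of the terms of $\Psi(\Delta,P_{j-1}(\Delta))$ of degree at most $j$. Then $P_j(0)=0$. By induction, the homogeneous part of degree $i$ of each of these polynomials has norm at most $C\|\Delta\|^i$.

Let $\delta=w_p-w^*$. If $Z>1$, the claim follows from $|\delta|_A\le3Z^2$ and $|P_j(\Delta)|_A\le CZ^j$.

Now suppose $Z\le1$. Expand the equation $\nabla c_p(w^*+\delta)=0$ to order $s-1$ in $\delta$, with remainder $\rho$, and multiply by $A^{-1}$. This gives
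$$\delta=\Psi(\Delta,\delta)-A^{-1}\rho. \tag{10}$$
On the segment from $w^*$ to $w_p$, (6) and (8) give $\nabla^2c_p\preceq2e^2A$. By (5) with $j=s+1$, (9) and Lemma 12,
$$|A^{-1}\rho|_A\le C|\delta|_A^s\le CZ^s .$$

We prove $|\delta-P_j(\Delta)|_A\le CZ^{j+1}$ by induction on $j$. Lemma 12 covers $j=0$. For the inductive step, both $\delta$ and $P_{j-1}(\Delta)$ have norm at most $CZ$. Every term of $\Psi$ that contains $u$ has total degree at least two in $(\Delta,u)$. Therefore
$$|\Psi(\Delta,\delta)-\Psi(\Delta,P_{j-1}(\Delta))|_A\le CZ\,|\delta-P_{j-1}(\Delta)|_A\le CZ^{j+1}.$$
The terms discarded in defining $P_j$ contribute at most $CZ^{j+1}$. So does the remainder in (10), because $j+1\le s$. ∎

## C Extrapolation and Orthogonal Arrays

The numbers $\gamma_q=\prod_{i\le s,\,i\ne q}\frac q{q-i}$ are the Lagrange weights for evaluating a polynomial at $0$ from its values at $1,\frac12,\dots,\frac1s$. Hence
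$$\sum_q\gamma_q=1,\qquad\sum_q\gamma_qq^{-i}=0\quad(1\le i\le s-1). \tag{11}$$
Write $\Gamma=\sum_q|\gamma_q|$, which depends only on $s$.

**Proof of Lemma 4** Fix $\pi$ and let $X_l=\Delta(p^{b_l})$. For uniform $\mathbf b$, these variables are independent, identically distributed and centered. Also $\Delta(p(\mathbf b,q))=(X_1+\dots+X_q)/q$.

Consider the homogeneous part of $P_j$ of degree $i$, where $1\le i\le j$, and represent it by an $i$-linear map $M$. Its value at $\Delta(p(\mathbf b,q))$ is
$$q^{-i}\sum_{l_1,\dots,l_i\le q}M[X_{l_1},\dots,X_{l_i}]. \tag{12}$$
Each summand depends on at most $j$ letters, so $h_j$ has order at most $j$.

Group the summands by the partition $\Pi$ of $\{1,\dots,i\}$ that records which indices coincide. A group has $q(q-1)\cdots(q-|\Pi|+1)$ members. Their common expectation does not depend on $q$, and it vanishes if $\Pi$ has a singleton. So only partitions with $1\le|\Pi|<i$ contribute. The expectation of (12) is therefore a linear combination of $q^{-1},\dots,q^{-(i-1)}$ with coefficients independent of $q$. By (11), $\mathbf E_{\mathbf b}h_j=0$.

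Finally, for each fixed word, Lemmas 3 and 2 give
$$\mathbf E_\pi|h(\mathbf b)-h_j(\mathbf b)|_A^2\le C\Gamma\sum_q|\gamma_q|\,\mathbf E_\pi\big[Z_q^{2j+2}(1+Z_q)^2\big]\le C\varepsilon^{2j+2},$$
where $Z_q=Z(p(\mathbf b,q))$. ∎

**Proof of Lemma 5** Expand $F=\sum_{\xi\in\mathbb F_B^s}\hat F(\xi)\chi_\xi$ in the additive characters of $\mathbb F_B^s$. Averaging over the coefficients of $Q$ gives
$$\bar F=\sum_\xi\hat F(\xi)\chi_\xi(z)\,\mathbf 1[E_\xi],$$
where $E_\xi$ is the event that
$$\sum_{l=1}^s\xi_lg_l\,l^{i}=0\quad\text{for all }0\le i<r. \tag{13}$$
The shift $z$ is uniform and independent of $g$. Hence $\mathbf E\bar F=\hat F(0)$ and
$$\mathbf E|\bar F-\hat F(0)|_A^2=\sum_{\xi\ne0}|\hat F(\xi)|_A^2\Pr[E_\xi].$$

Since $B>s$, any $r$ columns of the Vandermonde system (13) are linearly independent. If $\xi$ has between $1$ and $r$ nonzero entries, $E_\xi$ is therefore impossible. If it has more than $r$, choose $r$ of them and condition on the multipliers $g_l$ at all other positions. At most one choice of the remaining multipliers satisfies (13), so $\Pr[E_\xi]\le(B-1)^{-r}$. For these $\xi$ we also have $\hat F_r(\xi)=0$. Parseval's identity applied to $F-F_r$ completes the proof. ∎

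## D Proof of Theorem 6: Combining the Pieces

Let $\omega_j$ be the weight of machine $j$, and $w_j$ the exact minimizer of its cost. Then $\sum_j\omega_j=1$ and $\sum_j|\omega_j|\le\Gamma$. We first prove (3) for $v^\circ=\sum_j\omega_jw_j$.

### D.1 Nondegenerate Parameters

The hypothesis on $k$, together with $k\ge s$, implies $k\ge sB^r$. Hence $N\ge1$ and $N(B-1)^r\ge k/(2^{r+1}s)$.

Condition on $\pi$. The error $\delta=v^\circ-w^*$ is the mean of $N$ independent array averages of $h$. Lemma 5 gives
$$\mathbf E\big[|\delta|_A^2\mid\pi\big]\le|\mathbf E_{\mathbf b}h|_A^2+\frac{\mathbf E_{\mathbf b}|h-h_r|_A^2}{N(B-1)^r}.$$
By Lemma 4, $\mathbf E_{\mathbf b}h=\mathbf E_{\mathbf b}(h-h_{s-1})$. Jensen's inequality and the last part of Lemma 4 now give
$$\mathbf E|\delta|_A^2\le C\big(\varepsilon^{2s}+\varepsilon^{2r+2}/k\big). \tag{14}$$

It remains to control the exponential factor in (7). Let $Z_j$ be the value of $Z$ for machine $j$, and put
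$$Y=\sum_j|\omega_j|Z_j,\qquad Y'=\sum_j|\omega_j|Z_j(1+2Z_j).$$
Lemma 12 gives $\|\delta\|\le Y$ and $|\delta|_A\le Y'$. Separating the cases $Y\le1$ and $Y>1$,
$$e^{2\|\delta\|}|\delta|_A^2\le e^2|\delta|_A^2+Y^{2s}e^{2Y}Y'^2 .$$
The arrays are independent of $\pi$, so Lemma 2 applies to each $Z_j$. By Jensen's inequality,
$$\mathbf E[Y^{4s}e^{4Y}]\le\max_j\mathbf E[(\Gamma Z_j)^{4s}e^{4\Gamma Z_j}]\le C\varepsilon^{4s},\qquad \mathbf E[Y'^4]\le C\varepsilon^4 .$$
Cauchy–Schwarz then gives $\mathbf E[Y^{2s}e^{2Y}Y'^2]\le C\varepsilon^{2s+2}$. Combining this with (7) and (14),
$$\mathbf E\,c(v^\circ)-c(w^*)\le C\lambda\big(\varepsilon^{2r+2}/k+\varepsilon^{2s}\big).$$
Since $\lambda\varepsilon^2=1/(\lambda n)$ and $\varepsilon^2=\tau$, this is (3).

### D.2 Degenerate Parameters

Here $\tau^r/k+\tau^{s-1}\ge1/C$. Indeed, $k<s$ forces $r=0$, and $n<\max\{4s,\kappa^2\}$ forces $\tau\ge1/(4s)$. By convexity it suffices to prove the following bound, which uses the stability argument of [23].

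**Lemma 13** Let $S$ be a uniformly random set of $n$ examples, and let $w_S$ minimize $c_S=\frac1n\sum_{i\in S}c^i$. Then $\mathbf E\,c(w_S)-c(w^*)\le2/(\lambda n)$.

**Proof** We may assume $n<m$. Draw $i\in S$ and $j\notin S$ uniformly, and let $S'$ be $S$ with $i$ replaced by $j$. Then $\|\nabla c_{S'}(w_S)\|\le2/n$, so $\|w_S-w_{S'}\|\le2/(\lambda n)$. The pairs $(S,j)$ and $(S',i)$ have the same distribution. Therefore
$$\mathbf E[c(w_S)-c_S(w_S)]=\Big(1-\frac nm\Big)\mathbf E[f^i(w_{S'})-f^i(w_S)]\le\frac2{\lambda n}.$$
Finally, $\mathbf E\,c_S(w_S)\le\mathbf E\,c_S(w^*)=c(w^*)$. ∎

### D.3 The Error of the Local Solver

**Fact 14** ([21], Theorem 1) Let $F$ be a $\lambda$-strongly convex average of convex functions with $K$-Lipschitz gradients. Run SVRG with learning rate $1/(10K)$ and at least $50K/\lambda$ steps per epoch, each epoch returning a uniformly chosen iterate. Then each epoch multiplies the expected suboptimality by at most $1/2$. An epoch costs one gradient of $F$ and two component gradients per step.

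Our vectors $p$ are rational, so $c_p$ is such an average with repetitions, and we may take $K=4$. Its gradient costs at most $n$ single-example gradients. This proves the claimed operation count.

The initial suboptimality is at most $\|\nabla c_p(0)\|^2/(2\lambda)\le1/(2\lambda)$. After $\lceil\log_2(\kappa n^s)\rceil$ epochs, strong convexity shows that the output $v_j$ of machine $j$ satisfies $\mathbf E\|v_j-w_j\|^2\le1/(\lambda n^s)$. Since $\tau\ge1/n$,
$$\mathbf E\|v-v^\circ\|^2\le\frac{\Gamma^2}{\lambda n^s}\le\Gamma^2\,\frac{\tau^{s-1}}{\lambda n}.$$
Because $\nabla c$ is $4$-Lipschitz, $\|\nabla c(v^\circ)\|^2\le8(c(v^\circ)-c(w^*))$. It follows that
$$c(v)-c(w^*)\le2\big(c(v^\circ)-c(w^*)\big)+4\|v-v^\circ\|^2 .$$
Taking expectations proves Theorem 6. ∎

## E Proof of Theorem 8: Lower Bounds

### E.1 Too Few Machines to Cover the Interactions

**Lemma 15** Let $q\ge1$, and let $\varphi\in C^{q+1}(\mathbb R)$ satisfy $|\varphi^{(q)}(0)|\ge a_0>0$ and $|\varphi^{(q)}|,|\varphi^{(q+1)}|\le A_0$. There is $a_1>0$, depending only on $q,a_0,A_0$, with the following property. If $0<K\le\sqrt n$ and $k\le a_1(m/n)^q$, every additive scheme with input $y\in\{\pm1\}^m$ satisfies
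$$\max_y\mathbf E\big(v-\varphi(K\bar y)\big)^2\ge\frac{a_1}k\Big(\frac{K^2}n\Big)^q,\qquad\text{where }\bar y=\frac1m\sum_iy^i .$$

**Proof** Constants in this proof depend only on $q,a_0,A_0$. Put $W(y)=\varphi(K\bar y)$ and $\epsilon=K/\sqrt n\le1$. Let $\theta=\vartheta/\sqrt n$, where the constant $\vartheta\le1/q$ is chosen below. Since $k\ge1$, taking $a_1$ small enough ensures $m\ge2q$ and $m^{-1/2}\le\theta$.

Let $\mathbf E_t$ denote expectation over independent signs of mean $t$. Fix the seed, and define
$$\mathcal DF=\sum_{j=0}^q(-1)^{q-j}\binom qj\mathbf E_{j\theta}F,\qquad \mathcal E^2=\sum_{j=0}^q\mathbf E_{j\theta}(v-W)^2 .$$
Then $|\mathcal Dv-\mathcal DW|\le2^q\mathcal E$.

*A lower bound on $|\mathcal DW|$.* For $j\le q$, the moment $\mathbf E_t\bar y^j$ is a polynomial in $t$ of degree $j$. Its leading coefficient is $m(m-1)\cdots(m-j+1)/m^j\ge2^{-j}$. Thus $\mathcal D\bar y^j=0$ for $j<q$, and $\mathcal D\bar y^q\ge q!\,(\theta/2)^q$.

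For $0\le t\le q\theta$, Hoeffding's inequality gives
$$\mathbf E_t|\bar y|^{q+1}\le C(t+m^{-1/2})^{q+1}\le C\theta^{q+1},$$
with constants independent of $\vartheta$. Expanding $\varphi$ to order $q$ yields
$$|\mathcal DW|\ge a_0(\vartheta\epsilon/2)^q-C(\vartheta\epsilon)^{q+1}.$$
Choose $\vartheta$ so small that this is at least $a_2\epsilon^q$ for a constant $a_2>0$.

*An upper bound on $|\mathcal Dv|$.* Write $v=\sum_S\hat v(S)y^S$, where $y^S=\prod_{i\in S}y^i$. By additivity, $\hat v(S)=0$ unless $S$ is contained in some $S_j$. Since $\mathbf E_ty^S=t^{|S|}$, we have $\mathcal Dy^S=0$ for $|S|<q$, and always $|\mathcal Dy^S|\le2^q(q\theta)^{|S|}$. Moreover,
$$\sum_{j=1}^k\sum_{S\subseteq S_j}(q\theta)^{2|S|}\le k(1+1/n)^n\le3k.$$
By Cauchy–Schwarz,
$$|\mathcal Dv|\le2^q\sqrt{3k}\,\Big(\sum_{|S|\ge q}\hat v(S)^2\Big)^{1/2}.$$
Let $W_0$ be the Taylor polynomial of $\varphi$ of degree $q-1$, evaluated at $K\bar y$. It has no Fourier coefficients with $|S|\ge q$. By Parseval's identity, the last factor above is at most
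$$\big(\mathbf E_0(v-W_0)^2\big)^{1/2}\le\mathcal E+C(K/\sqrt m)^q=\mathcal E+C\epsilon^q(n/m)^{q/2}.$$

Combining the two bounds gives
$$a_2\epsilon^q\le C\sqrt k\,\mathcal E+C\epsilon^q\sqrt{k(n/m)^q}.$$
For small $a_1$, the last term is at most $a_2\epsilon^q/2$. Hence $\mathcal E^2\ge\epsilon^{2q}/(Ck)$ for every seed. The average of $\mathcal E^2$ over seeds is at most $(q+1)\max_y\mathbf E(v-W)^2$. Decreasing $a_1$ if necessary proves the lemma. ∎

**Proof of Theorem 8(a)** Let $q=r+1$. Choose $\alpha\in(0,1/8]$ so that $\alpha|\arctan^{(j)}|\le1$ for $1\le j\le s$.

The inverse of $w\mapsto w+\alpha\arctan w$ is smooth, and its derivatives of every positive order are bounded. It is not affine, so it is not a polynomial, and its $q$th derivative is nonzero somewhere. We can therefore choose $w_0$ such that, with
$$\psi'(w)=\alpha\big(\arctan(w+w_0)-\arctan w_0\big),$$
the inverse $\varphi$ of $w\mapsto w+\psi'(w)$ has $\varphi^{(q)}(0)\ne0$.

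Take $x^i=1$, $y^i=\pm1$, $R(w)=\lambda w^2/2$ and $L_i(t)=\lambda\psi(t)-y^it/2$. Then $|L_i'|\le1$, $0\le L_i''\le1$, and $|L_i^{(j)}|\le\lambda$ for $3\le j\le s+1$. So the problem lies in $\mathcal C_s$. Its minimizer is $w^*=\varphi(\bar y/(2\lambda))$.

Apply Lemma 15 with $K=1/(2\lambda)$, and use $c(v)-c(w^*)\ge\frac\lambda2(v-w^*)^2$. For some data set the error is at least $\lambda\varepsilon^{2q}/(Ck)=\tau^r/(C\lambda nk)$. ∎

### E.2 The Limit Imposed by Smoothness

We place small bumps on a separated set, a standard device in functional estimation [24]. The set is chosen so that $n$ examples reveal nothing about whether the optimum lies under a bump.

**Lemma 16** For $d=20n$ there are disjoint sets $\mathcal K_0,\mathcal K_1\subset\{\pm1\}^d$ with two properties. Distinct points of their union differ in more than $n$ coordinates. Under the uniform distribution on either set, any $n$ coordinates are independent uniform signs.

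**Proof** Draw a uniform binary matrix with $d/2+1$ rows and $d$ columns. At most $2^{0.3d}$ binary vectors have weight at most $n$. Consider two events:

- Some nontrivial combination of the rows has weight at most $n$. This has probability at most $2^{d/2+1}2^{-0.7d}$.
- Some nonzero vector of weight at most $n$ is orthogonal to the first $d/2$ rows. This has probability at most $2^{0.3d}2^{-d/2}$.

These bounds sum to $3\cdot2^{-0.2d}<1$, so some matrix avoids both events. Let $\mathcal K_0$ be the span of its first $d/2$ rows, and $\mathcal K_1$ the translate by its last row, both written as sign vectors. Avoiding the first event gives disjointness and separation. Avoiding the second makes the projection onto any $n$ coordinates surjective, and hence uniform. ∎

**Proof of Theorem 8(b)** Take $a\le1/20$, so that $d=20n\le m$. For $\sigma\in\mathcal K_0\cup\mathcal K_1$, define a data set as follows. Reserve $\lfloor m/d\rfloor$ fixed indices for each coordinate $l$. Give these examples the feature vector $e_l$ and the loss $t\mapsto-\sigma_lt$. All remaining examples have zero loss. Then
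$$c(w)=R(w)-\nu\,\sigma\cdot w,\qquad \nu=\frac{\lfloor m/d\rfloor}m\in\Big[\frac1{2d},\frac1d\Big].$$

Put $u_\sigma=\nu\sigma/(2\lambda)$ and $\varrho=\nu\sqrt n/(4\lambda)$. Then $\varepsilon/160\le\varrho\le\varepsilon/80$, where now $\varepsilon$ may exceed $1$. The points $u_\sigma$ are at distance at least $4\varrho$ from one another and from $0$.

Fix a smooth function $\zeta$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$, and let $\chi(u)=u_1\zeta(\|u\|^2)$. By the chain rule, the operator norms of the first $s+1$ derivatives of $\chi$ are at most $C$, independently of $d$. For a small constant $\alpha\in(0,1)$, set
$$\delta=\alpha\varrho\min\{1,\varrho\}^{s-1},\qquad R(w)=\lambda\|w\|^2+\lambda\delta\varrho\sum_{\sigma\in\mathcal K_0}\chi\Big(\frac{w-u_\sigma}\varrho\Big).$$
The bumps have disjoint supports that avoid $0$. For $2\le j\le s+1$, the $j$th derivative of the second term has norm at most $C\lambda\delta\varrho^{1-j}\le C\alpha\lambda$. Choose $\alpha$ to make this at most $\lambda$. All these problems then lie in $\mathcal C_s$, and they share the same $R$.

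Setting the gradient to zero shows that
$$w^*=u_\sigma-\tfrac\delta2e_1\quad(\sigma\in\mathcal K_0),\qquad w^*=u_\sigma\quad(\sigma\in\mathcal K_1).$$

Fix the seed, and draw $\sigma$ uniformly from either $\mathcal K_0$ or $\mathcal K_1$. Each machine's output depends on at most $n$ coordinates of $\sigma$, so it has the same mean in both cases. By additivity, so does $v$. The mean of $u_\sigma$ is zero in both cases. The two means of $v-w^*$ therefore differ by $\delta e_1/2$, and the two mean squared errors have average at least $\delta^2/16$.

Average over the seed and use strong convexity. Some $\sigma$ has
$$\mathbf E\,c(v)-c(w^*)\ge\frac{\lambda\delta^2}{32}\ge\frac{\lambda\varepsilon^2\min\{1,\varepsilon^2\}^{s-1}}C=\frac{\tau^{s-1}}{C\lambda n}.$$
This proves part (b). ∎

## F Application to Logistic Regression

We prove Corollary 10 in the original units. Constants may now depend on the fixed parameters in its statement.

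For $j\ge3$, the $j$th derivative of the logistic loss is its second derivative times a polynomial in the sigmoid function. Hence $|L_i^{(j)}|\le C_jL_i''$. For every $s$, the problem therefore lies in $\mathcal C_s(\lambda,1,H)$ with $H$ depending only on $s$ and $\lambda$. By Theorem 6,
$$\mathbf E\,c(v)-\min c\le C\Big(\frac1{kn^{r+1}}+\frac1{n^s}\Big)\qquad\text{if }r<s\text{ and }k\ge(4s^2m/n)^r. \tag{15}$$

**Upper bound in (a).** Take $s=\lceil(r+1)/(1-\beta)\rceil$, $a'\le1$ and $C'\ge(4s^2)^r$. Then $n^s\ge m^{r+1}\ge kn^{r+1}$, so the first term of (15) dominates.

**Lower bound in (a).** Take $d=1$ and $x^i=1$. The optimality condition is
$$2\lambda w^*+\tanh(w^*/2)=\frac1m\sum_iy^i.$$
Let $\phi$ be the inverse of $w\mapsto2\lambda w+\tanh(w/2)$. It is real analytic, has bounded derivatives of every positive order, and is not a polynomial. So $\phi^{(r+1)}(t_0)\ne0$ for some $t_0\in(0,1/4)$.

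Leave $m'=\lceil m/2\rceil$ labels free. For large $m$, fix the others so that their contribution $t_m$ to $\frac1m\sum_iy^i$ is within $2/m$ of $t_0$. Then $w^*=\phi(t_m+K\bar y)$, where $\bar y$ is the mean of the free labels and $K=m'/m\in[1/2,1]$. For large $m$ we also have $|\phi^{(r+1)}(t_m)|\ge|\phi^{(r+1)}(t_0)|/2$. Apply Lemma 15 to the $m'$ free labels, with $q=r+1$ and $\varphi=\phi(t_m+\cdot)$. Strong convexity then gives the lower bound.

**Part (b).** Assume $m\ge2$ and take $s=\lceil\Lambda/(\beta(1-\beta))\rceil$. Let $r$ be the largest integer with $(4s^2m/n)^r\le k$. Since $4s^2m/n\ge m^\beta$, we have $r\le\Lambda/\beta<s$.

By maximality, $k<(4s^2m^\beta)^{r+1}$, and so $n^{r+1}\ge k^{(1-\beta)/\beta}/C$. Also $n^s\ge m^{\Lambda/\beta}\ge k^{1/\beta}$. Both terms of (15) are therefore $O(k^{-1/\beta})$. ∎
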